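# Which Worst-Case Decision Criteria Can Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly faces a finite decision problem. It does not know the outcome function, and Nature selects the states arbitrarily. Monderer and Tennenholtz showed that an agent who sees only its own rewards can secure the maxmin value in almost all stages, but cannot secure the competitive ratio. We settle this question for every criterion that scores an outcome against the set of outcomes available in the same state and minimizes the worst score. Each score level defines a choice function on sets of outcomes. Our main result is that the criterion can be learned from the agent's own outcomes, for all finite action and state sets, if and only if each of these choice functions maximizes a complete and transitive preference wherever it is nonempty. In that case polynomially many stages suffice. Otherwise, the unavoidable frequency of failure in the hardest problems is within a factor of two of the largest proportion of strict links on a revealed-preference cycle. We also show that only variants of maxmin can be learned deterministically. Two further results concern regular criteria, for which adding alternatives never improves a score. If past states are observed up to sets of size $m\ge2$, exactly the cycles of length at most $2m$ obstruct learning. If they are not observed at all, the optimal number of failures in $T$ stages, in all sufficiently large problems, is of order $1$, $\sqrt T$, $T^{2/3}$ or $T$ up to logarithmic factors, according to explicit conditions on the criterion.

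## 1. Introduction

An agent that does not assign probabilities to the states of its environment needs a decision criterion. The classical theory compares criteria by their axioms (Milnor, 1954; Chernoff, 1954), and assumes that the payoff matrix is known. Monderer and Tennenholtz (1997) dropped this assumption. Their agent plays an unknown matrix repeatedly against Nature, and must obtain in almost every stage what the criterion would guarantee if the matrix were known.

They found that two familiar criteria behave very differently. The maxmin value can be secured by a deterministic agent that sees only its own rewards. The competitive ratio requires randomization, and cannot be secured from rewards alone. They also proposed a general family of qualitative regret criteria, and asked what can be done with partial observations of the state. This paper determines which criteria an agent can learn to satisfy, how much it must observe, and how fast it can learn.

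Consider a physician who treats one patient a day. The state is the patient's hidden type, the actions are treatments, and she sees only the outcome of the treatment she gave. Her hospital compares this outcome with those that the other treatments would have produced for the same patient. It may require the outcome to be close to the best, or to be one of the two best, or to be Pareto undominated in recovery time and side effects. She is never told whether she has met the standard. Suppose that some treatment meets it for every patient. Can she learn to meet it on almost every day?

For each of these three standards the answer is, in general, no. We prove that the answer is yes exactly when the standard selects the best available outcomes according to one fixed ranking of outcomes. A general worst-case criterion is a nested family of standards, and the agent must meet the most demanding feasible one without knowing which it is. Such a criterion is learnable exactly when each of its standards comes from a ranking. The rankings may differ between standards. Thus the classical axiom of rational choice, the congruence axiom of Richter (1966), is also the exact condition for learning by trial and error in this model. We assume no order, numerical structure or continuity on the outcomes.

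Section 2 defines the model and the revealed-preference cycles of a criterion. Section 3 proves the main theorem, with an efficient strategy and a quantitative version. Section 4 shows that partial observation of the state corresponds to a bound on cycle length. Section 5 gives two characterizations of maxmin by learnability. Section 6 classifies the rates of convergence of regular criteria. Section 7 discusses related work and the limits of the results.

## 2. Preliminaries

Let $G$ be a set of *outcomes* and $H$ a totally ordered set of *levels*. A *menu* is a nonempty finite subset of $G$. A *criterion* $\psi$ assigns a level $\psi(x,X)$ to every menu $X$ and every $x\in X$. This is the score of receiving $x$ when $X$ was available. Lower scores are better.

A *decision problem* consists of finite sets $A$ of actions and $S$ of states, and a function $u:A\times S\to G$. Write $n_A=|A|$, $n_S=|S|$ and $n=\max(n_A,n_S)$. The menu in state $s$ is $X_s=\{u(b,s):b\in A\}$. Put

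$$c(a,s)=\psi(u(a,s),X_s),\qquad \operatorname{val}(u)=\min_{a\in A}\max_{s\in S}c(a,s).$$

We denote by $a^*$ an action attaining the minimum.

A *regret function* $r:G\times G\to H$ defines the criterion $\psi(x,X)=\max_{y\in X}r(x,y)$. These are the qualitative criteria of Monderer and Tennenholtz, with totally ordered levels. For positive real outcomes, $r(x,y)=-x$ gives maxmin, $y/x$ gives the competitive ratio, and $y-x$ gives minmax regret. A criterion is *regular* if $\psi(x,X)\le\psi(x,Y)$ whenever $x\in X\subseteq Y$. This is Chernoff's (1954) contraction condition at every level. Every criterion defined by a regret function is regular.

A *dynamic decision problem* is a triple $\langle A,S,\Pi\rangle$, where $\Pi$ is a partition of $S$ into *cells*. The agent knows this triple and $\psi$, but not $u$. At stage $t$, Nature selects $s_t$ and the agent simultaneously selects $a_t$. The agent then observes $u(a_t,s_t)$ and the cell of $s_t$. Monitoring is *perfect* if all cells are singletons, and *imperfect* if there is only one cell. The agent may randomize. Nature knows $u$ and the agent's strategy, and may react to all past play.

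Stage $t$ is a *failure* if $c(a_t,s_t)>\operatorname{val}(u)$. Let $F_T$ be the number of failures in the first $T$ stages. Following Monderer and Tennenholtz, for $0<\delta<1$ we call a strategy *$\delta$-optimal* if there is a $K$ such that, for every $u$ and every strategy of Nature,

$$\operatorname{Prob}(F_T\le\delta T\text{ for every }T\ge K)\ge1-\delta.$$

A criterion is *learnable* if $\delta$-optimal strategies exist under imperfect monitoring for all $A$, $S$ and $\delta$. It is *$m$-learnable* if they exist for all $\delta$ in all problems whose cells have at most $m$ states.

Let $V_T$ be the infimum, over the agent's strategies, of the supremum of $\mathbb E F_T$ over $u$ and Nature. A $\delta$-optimal strategy gives $V_T\le2\delta T$ for $T\ge K$. Hence a linear lower bound on $V_T$ rules out learning. Duplicating actions or states changes neither menus nor values, so a lower bound under imperfect monitoring persists for all larger $A$ and $S$.

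We now define the revealed preferences of a criterion. At level $\lambda$ the *acceptable* outcomes of a menu are

$$C_\lambda(X)=\{x\in X:\psi(x,X)\le\lambda\}.$$

There is a *link* $x\to_\lambda y$ if $x\in C_\lambda(X)$ for some menu $X$ containing $y$. We allow $x=y$. The link is *strict*, written $x\Rightarrow_\lambda y$, if $X$ can be chosen so that also $y\notin C_\lambda(X)$. A link persists at all higher levels, although it may cease to be strict. We will repeatedly use the following observation:

$$u(a^*,s)\to_{\operatorname{val}(u)}u(a,s),\text{ and this link is strict if }c(a,s)>\operatorname{val}(u).\tag{1}$$

A *cycle* of length $k$ is a sequence $x_1\to_\lambda x_2\to_\lambda\cdots\to_\lambda x_k\to_\lambda x_1$ at a single level, with repetitions allowed. A *violation* is a cycle containing a strict link. The criterion is *congruent* if it has no violation. Let $\rho_k$ be the largest proportion of strict links on a cycle of length at most $k$, and let $\rho=\sup_k\rho_k$. Congruence means that $\rho=0$.

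## 3. Imperfect Monitoring

We begin with the idea of the main result. By experimenting, the agent can estimate the distribution of outcomes of each action. It cannot tell which outcomes of different actions occur in the same state. It therefore looks for an action whose outcomes *could* be matched by links with those of every other action, at the lowest possible level. This gives a matching from its action to $a^*$, while the true states give a matching in the opposite direction. Together the two matchings form cycles, on which every failure is a strict link. Conversely, Nature can hide $a^*$ by rotating the outcomes of a violation.

**Theorem 3.1:** *For every criterion $\psi$, the following are equivalent.*

1. *$\psi$ is learnable.*
2. *$\psi$ is congruent.*
3. *For every level $\lambda$ there is a complete and transitive relation on $G$ such that $C_\lambda(X)$, whenever nonempty, is the set of best elements of $X$.*
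4. *For all $A$, $S$ and $\delta$ there is a $\delta$-optimal strategy under imperfect monitoring with $K=O(n^7\delta^{-3}\ln(2n/\delta))$, where the constant is absolute.*

The proof uses a lemma and two propositions. We state them for general partitions, for use in Section 4. The lemma is a longest-path construction of the kind familiar from Afriat's (1967) theorem.

**Lemma 3.2:** *Let $\Gamma_1,\Gamma_2$ be sets of at most $m$ outcomes each, and let $\lambda$ be a level. There are functions $f$ on $\Gamma_1$ and $g$ on $\Gamma_2$, with values in $[0,|\Gamma_2|]$, such that for $x\in\Gamma_1$ and $y\in\Gamma_2$:*

- *if $x\to_\lambda y$, then $g(y)-f(x)\le0$;*
- *if $y\to_\lambda x$, then $g(y)-f(x)\ge\mathbf 1\{y\Rightarrow_\lambda x\}-2\rho_{2m}$.*

**Proof:** Form a directed bipartite graph on the disjoint union of $\Gamma_1$ and $\Gamma_2$, with the links as arcs. Give weight $0$ to arcs leaving $\Gamma_1$. Give weight $\mathbf 1\{y\Rightarrow_\lambda x\}-2\rho_{2m}$ to an arc from $y\in\Gamma_2$ to $x\in\Gamma_1$.

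A simple cycle has length $2j\le2m$. It has at most $2j\rho_{2m}$ strict links and exactly $j$ arcs leaving $\Gamma_2$, so its weight is nonpositive. Assign to each vertex the largest weight of a walk starting there, including the empty walk. The maximum is attained by a simple path, so it lies in $[0,|\Gamma_2|]$. The value at the tail of an arc is at least the arc's weight plus the value at its head. These are the required inequalities. □

**Proposition 3.3:** *Suppose that every cell has at most $m$ states. Let $T\ge1$, $0<\eta\le1$ and $L=\ln(2n^3/\eta)$. There is a strategy such that, for every $u$ and every strategy of Nature, with probability at least $1-\eta$,*

$$F_t\le2\rho_{2m}\,t+13(n^7L)^{1/3}T^{2/3}\qquad\text{for all }t\le T.$$

**Proof:** The bound is trivial if $T<n^7L$. Otherwise put

$$\gamma=(n^7L/T)^{1/3},\qquad \Delta=2\sqrt{nTL/\gamma}.$$

Then $\gamma\le1$, $\Delta\ge1$ and $n^3\Delta=2\gamma T$.

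*The strategy.* At each stage the agent selects a *leader* by the rule given below. With probability $1-\gamma$ it plays the leader. With probability $\gamma$ it *explores*, playing a uniformly random action.

For actions $a,b$, a cell $\pi$ and an outcome $x$, let $N_{ab}(\pi,x)$ count the past stages in which the leader was $a$, the state was in $\pi$, and $b$ would have produced $x$. Let $\hat N_{ab}(\pi,x)$ be $n_A/\gamma$ times the number of these stages in which the agent explored and played $b$. The agent knows $\hat N$. Let $t_a$ be the number of past stages led by $a$.

Call $a$ *plausible at level $\lambda$* if for every $b$ there are numbers $M(\pi,x,y)\ge0$, vanishing unless $x\to_\lambda y$, such that

$$\sum_yM(\pi,x,y)\le\hat N_{aa}(\pi,x),\qquad\sum_xM(\pi,x,y)\le\hat N_{ab}(\pi,y),\qquad\sum_{\pi,x,y}M(\pi,x,y)\ge t_a-2n\Delta.\tag{2}$$

This is a maximum-flow condition on the outcomes seen so far. The levels at which an action is plausible form an upward closed subset of $H$, and such subsets are totally ordered by inclusion. The leader is an action whose subset is largest.

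*The estimates.* At most $n^3$ quadruples $(a,b,\pi,x)$ satisfy $x\in u(b,\pi)$. For all others, both counts are zero. For each quadruple, $\hat N-N$ is a martingale, because the exploration draw is independent of the current state given the past. Its increments $\xi$ satisfy $|\xi|\le n/\gamma$ and have conditional second moment at most $n/\gamma$.

Let $\theta=\sqrt{\gamma L/(nT)}$. Since $nL\le\gamma T$, we have $\theta\le\gamma/n$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the conditional expectations of $e^{\pm\theta\xi}$ by $e^{\theta^2n/\gamma}$. By the maximal inequality for nonnegative supermartingales, the probability that $|\hat N-N|$ exceeds $\Delta$ by time $T$ is at most

$$2\exp(-\theta\Delta+\theta^2nT/\gamma)=2e^{-L}.$$

So with probability at least $1-\eta$, all errors are at most $\Delta$ at all times. Assume this from now on. For every $a,b$ it gives

$$\sum_{\pi,x}|\hat N_{ab}(\pi,x)-N_{ab}(\pi,x)|\le n\Delta.\tag{3}$$

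The number of explorations is $\gamma/n_A$ times the sum of all the estimates. It is therefore at most $\gamma T+n^3\Delta$.

*Every leader is plausible at level $\operatorname{val}(u)$.* Fix $b$. Let $M(\pi,x,y)$ count the past stages led by $a^*$ in which $s\in\pi$, $u(a^*,s)=x$ and $u(b,s)=y$. By (1), this array is supported on links at level $\operatorname{val}(u)$. Its marginals are $N_{a^*a^*}$ and $N_{a^*b}$. By (3), removing mass at most $n\Delta$ for each marginal makes it satisfy (2). Thus $a^*$ is always plausible at level $\operatorname{val}(u)$, and hence so is the leader.

*Counting failures.* Fix $t\le T$ and an action $a$ that leads by time $t$. Take all counts just before the last stage, up to $t$, that $a$ leads. Let $D_a$ be the number of earlier stages led by $a$ in which $c(a,s)>\operatorname{val}(u)$.

In each cell $\pi$, apply Lemma 3.2 to $\Gamma_1=u(a,\pi)$, $\Gamma_2=u(a^*,\pi)$ and $\lambda=\operatorname{val}(u)$. Regard the resulting $f,g$ as functions of pairs (cell, outcome), with values in $[0,n]$. Summing the second inequality of the lemma over stages, and using (1), we get

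$$D_a-2\rho_{2m}t_a\le\langle g,N_{aa^*}\rangle-\langle f,N_{aa}\rangle.$$

Let $M$ satisfy (2) for $b=a^*$ at level $\operatorname{val}(u)$, and let $M_1\le\hat N_{aa}$ and $M_2\le\hat N_{aa^*}$ be its marginals. The first inequality of the lemma gives $\langle g,M_2\rangle\le\langle f,M_1\rangle$. Therefore

$$D_a-2\rho_{2m}t_a\le\langle g,N_{aa^*}-M_2\rangle+\langle f,M_1-N_{aa}\rangle.$$

By (3), the second term is at most $n^2\Delta$. By (2) and (3),

$$\sum(N_{aa^*}-M_2)_+=\sum(N_{aa^*}-M_2)+\sum(M_2-N_{aa^*})_+\le3n\Delta,$$

so the first term is at most $3n^2\Delta$. Sum over $a$, and add the last stage of each leader and all explorations. This gives

$$F_t\le2\rho_{2m}t+4n^3\Delta+n+\gamma T+n^3\Delta\le2\rho_{2m}t+13\gamma T.\qquad\square$$

The next construction extends the cyclic shift in Example 2 of Monderer and Tennenholtz to arbitrary menus.

**Proposition 3.4:** *Suppose that $\psi$ has a cycle of length $k$ with $q$ strict links. For every integer $J\ge2$ there is a dynamic decision problem with cells of size $k$ in which $V_T\ge(1-1/J)(q/k)T$ for all $T$. The bound also holds when the cells are not observed.*

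**Proof:** Let the cycle be $x_1,\dots,x_k$ at level $\lambda$, with indices modulo $k$. Choose a menu $X_i$ witnessing the link from $x_i$ to $x_{i+1}$, and witnessing its strictness if it is strict.

The states are the pairs $(j,i)$ with $1\le j\le J$ and $1\le i\le k$. The cell reveals $j$. The actions are $a^1,\dots,a^J$, together with $J$ groups of $\max_i|X_i|$ *auxiliary* actions. For $1\le h\le J$, define $u_h$ in state $(j,i)$ as follows:

- $a^h$ produces $x_i$;
- the actions of group $j$ list the elements of $X_i$ in a fixed way, with repetitions if needed;
- every other action produces $x_{i+1}$.

The menu in this state is $X_i$, so $\operatorname{val}(u_h)\le\lambda$.

Let Nature draw the states independently and uniformly. In every cell, each of $a^1,\dots,a^J$ produces a uniformly random term of the cycle, whatever $h$ is. The outcomes of the auxiliary actions do not depend on $h$. Hence the law of the agent's actions and observations does not depend on $h$.

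An action fails whenever it produces $x_{i+1}$ and the $i$th link is strict. With $h$ uniform, every fixed action thus fails with probability at least $(1-1/J)q/k$. Since $a_t$ is independent of $(h,s_t)$, the average over $h$ of $\mathbb EF_T$ is at least $(1-1/J)(q/k)T$. □

**Proof of Theorem 3.1:** Richter (1966) proved the following for a choice function with nonempty values on an arbitrary family of sets. It selects the best elements of a complete and transitive relation if and only if, whenever $x$ is chosen from $X$ and a chain of links leads from $y\in X$ to $x$, the element $y$ is also chosen from $X$. Applied to each $C_\lambda$ on the menus where it is nonempty, this is the equivalence of 2 and 3.

Proposition 3.4 shows that 1 implies 2, and clearly 4 implies 1.

To obtain 4 from 2, run the strategy of Proposition 3.3, with $m=n_S$, on consecutive blocks of lengths $2^j$, $j\ge1$. Use $\eta=\delta2^{-j}$ in block $j$. Every block begun by stage $T$ has length at most $2T$. Summing a geometric series shows that, with probability at least $1-\delta$, for all $T$,

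$$F_T=O\big((n^7\ln(2nT/\delta))^{1/3}T^{2/3}\big).$$

This is at most $\delta T$ for all $T\ge K$, with $K$ as stated. □

The two propositions also measure how badly a criterion fails. Let

$$\varphi=\sup_{A,S}\ \limsup_{T\to\infty}V_T/T$$

be the unavoidable frequency of failure under imperfect monitoring.

**Corollary 3.5:** *For every criterion, $\rho\le\varphi\le2\rho$.*

**Proof:** Let $J\to\infty$ in Proposition 3.4, and take $\eta=1/T$ in Proposition 3.3. □

**Example 1:** Consider the competitive ratio at level $2$, and take $2\ge x_1>\dots>x_k\ge1$. For $i<k$, the menu $\{x_{i+1},x_i,2x_i\}$ gives $x_i\Rightarrow_2x_{i+1}$. The menu $\{x_k,x_1\}$ gives $x_k\to_2x_1$. Hence $\rho_k\ge1-1/k$ and $\varphi=1$. So no positive fraction of successful stages can be guaranteed across all problem sizes. □

## 4. Intermediate Monitoring

We now turn to partial observations of the previous state. When only a few states can be confused with one another, Nature can exploit only short cycles.

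**Theorem 4.1:** *Every criterion is $1$-learnable. For $m\ge2$, a criterion is $m$-learnable if it has no violation of length at most $2m$, and is not $m$-learnable if it has a violation of length at most $m$. A regular criterion is $m$-learnable, for $m\ge2$, if and only if it has no violation of length at most $2m$. In the positive statements, $K$ satisfies the bound of Theorem 3.1.*

**Proof:** The first statement extends the main theorem of Monderer and Tennenholtz. Explore as in Proposition 3.3, but let the leader minimize the worst score over those states in which the outcomes of all actions have been seen. In these states the leader does not fail.

The bounds on the estimates hold for any choice of leaders. While an entry $u(b,s)$ is unseen its estimates are zero, so $s$ has occurred at most $\Delta$ times under each leader. Hence at most $n^3(\Delta+1)$ stages have a state with an unseen entry. Adding the explorations gives at most $13\gamma T$ failures, and the block argument applies.

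For $m\ge2$, the two general statements follow from Propositions 3.3 and 3.4.

It remains to treat a regular criterion with a violation of length at most $2m$, at level $\lambda$. By Proposition 3.4 we may assume that there is no violation of length two. By regularity, $x\to_\lambda y$ implies $\psi(x,\{x,y\})\le\lambda$. If this link is strict, then $\psi(y,\{x,y\})>\lambda$, since otherwise there would be a violation of length two.

Every outcome on a cycle is linked to itself. We can therefore pad the violation to the form

$$x_1\Rightarrow_\lambda y_1\to_\lambda x_2\to_\lambda\cdots\to_\lambda x_m\to_\lambda y_m\to_\lambda x_1.$$

Take two actions $a,b$ and two cells of $m$ states each. The table lists the outcomes of $(a,b)$ in the $i$th state of each cell, with $x_{m+1}=x_1$.

| | first cell | second cell |
|---|---|---|
| $u_1$ | $(x_i,y_i)$ | $(y_i,x_{i+1})$ |
| $u_2$ | $(x_{i+1},y_i)$ | $(y_i,x_i)$ |

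Action $a$ is always acceptable at level $\lambda$ under $u_1$, and $b$ is always acceptable under $u_2$. In each problem the other action fails in at least one state. When the states are independent and uniform, the observations have the same law in both problems. Hence $V_T\ge T/(4m)$. □

**Example 2:** Let $G$ be the integers modulo $k\ge3$. Put $r(x,y)=0$ if $y\in\{x,x+1\}$, and $r(x,y)=1$ otherwise. The shortest violation has length $k$. Taking $k=2m+1$ gives a criterion that is $m$-learnable but not $(m+1)$-learnable. Thus the hierarchy is strict at every step. □

## 5. Safety Level

This section explains what is special about maxmin. Call a criterion *absolute* if there are no $x,y,\lambda$ with $x\Rightarrow_\lambda y\to_\lambda y$.

Define the ordinal utility $w(y)=\{\lambda:y\to_\lambda y\}$. Its values are upward closed sets of levels, ordered by inclusion. A criterion is absolute exactly when every nonempty $C_\lambda(X)$ equals $\{y\in X:\lambda\in w(y)\}$. In other words, acceptable outcomes are those that pass a utility threshold depending only on the level. In this sense absolute criteria are variants of maxmin.

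**Theorem 5.1:** *For every criterion, the following are equivalent.*

1. *It is absolute.*
2. *For all $A,S$, some deterministic strategy has at most $n_A-1$ failures under imperfect monitoring.*
3. *For all $A,S$, we have $V_T=o(\sqrt T)$ under imperfect monitoring.*
4. *For all $A,S,\delta$, there is a deterministic $\delta$-optimal strategy under perfect monitoring.*

*If the criterion is not absolute, then $V_T\ge\sqrt T/16$ under imperfect monitoring for all sufficiently large $A$ and $S$.*

**Proof:** Suppose that the criterion is absolute. Apply the safety-level strategy of Monderer and Tennenholtz to $w$: try every action once, and then always play an action whose worst observed utility is highest. Every outcome of $a^*$ has a utility containing $\operatorname{val}(u)$. By (1) and absoluteness, the outcome of a failure does not. Hence an action that fails is never played again. This proves 2, which implies 3 and 4.

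Now suppose that $x\Rightarrow_\lambda y$ through a menu $X$, and that $y\in C_\lambda(Y)$. Let $k=\max(|X|,|Y|)\ge2$.

To refute 4, let $A=S=\{1,\dots,k\}$. For each $h$ define $u_h$ as follows. In state $h$ the menu is $Y$, and action $h$ produces $y$. In state $j\ne h$ the menu is $X$, action $j$ produces $y$, and action $h$ produces $x$. The other actions complete the menus. Then $\operatorname{val}(u_h)\le\lambda$.

Against a deterministic strategy, Nature can play $s_t=a_t$. The resulting history does not depend on $h$, and every stage with $a_t\ne h$ is a failure. For each $T$, some $h$ therefore gives $F_T\ge T/2$.

To refute 3, take actions $a,b$ and two groups of $k$ auxiliary actions. Let $\varepsilon=1/(4\sqrt T)$. A state consists of a uniformly random group and an independent type, drawn as follows.

| probability | menu | $(a,b)$ under $u_1$ | $(a,b)$ under $u_2$ |
|---|---|---|---|
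| $1/2$ | $Y$ | $(y,y)$ | $(y,y)$ |
| $1/2-\varepsilon$ | $X$ | $(x,x)$ | $(x,x)$ |
| $\varepsilon$ | $X$ | $(x,y)$ | $(y,x)$ |

The selected group lists the menu, in the same way in both problems, and the other group produces $y$. Both values are at most $\lambda$. Under $u_1$ every action other than $a$ fails with probability at least $\varepsilon$. Under $u_2$, action $a$ does.

Draw the states independently across stages. For each action, the Kullback–Leibler divergence between its two outcome laws is at most $\varepsilon^2/(1/4-\varepsilon^2)\le6\varepsilon^2$. By the chain rule and Pinsker's inequality, the two laws of the agent's history are at total variation distance at most $\sqrt{3\varepsilon^2T}<1/2$. The expected numbers of failures in the two problems thus sum to at least

$$\varepsilon\sum_{t\le T}\big(\operatorname{Prob}_1(a_t\ne a)+\operatorname{Prob}_2(a_t=a)\big)\ge\varepsilon T/2=\sqrt T/8.\qquad\square$$

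For ordered payoffs, congruence becomes an ultrametric inequality. With continuity, this again singles out maxmin.

**Corollary 5.2:** *Let $G$ be totally ordered, and let the regret function $r(x,y)$ be nonincreasing in $x$ and nondecreasing in $y$. Its criterion is learnable if and only if it is $2$-learnable, and if and only if*

$$r(x,z)\le\max\{r(x,y),r(y,z)\}\qquad\text{for all }x\le y\le z.\tag{4}$$

*Suppose in addition that $G$ is a real interval, $r$ is real-valued and continuous, and $r(y,y)$ is nonincreasing in $y$. Then the criterion is learnable if and only if $r(x,z)=r(x,x)$ for all $x\le z$, that is, if and only if it is maxmin for the utility $-r(x,x)$.*

**Proof:** If (4) fails, let $\lambda$ be its right side. The menu $\{x,y\}$ gives $x\to_\lambda y$, and $\{x,y,z\}$ gives $y\Rightarrow_\lambda x$. This is a violation of length two, so the criterion is neither learnable nor $2$-learnable.

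Suppose that (4) holds. Here $x\to_\lambda y$ means $r(x,\max(x,y))\le\lambda$. We claim that this relation is transitive. Let $x\to_\lambda y\to_\lambda z$. If $z\le\max(x,y)$, use monotonicity in the second argument. If $y\le x<z$, use monotonicity in the first. If $x<y<z$, use (4).

Now let a link $x\to_\lambda y$ on a cycle be witnessed by any menu $X$. Transitivity gives $y\to_\lambda x\to_\lambda\max X$, and hence $y\in C_\lambda(X)$. So the link is not strict. The criterion is congruent, and Theorems 3.1 and 4.1 apply.

For the last statement, iterate (4) along finer and finer subdivisions of $[x,z]$. Uniform continuity gives $r(x,z)\le\max_{x\le y\le z}r(y,y)=r(x,x)$. Monotonicity gives the reverse inequality. Conversely, this identity implies (4). □

In particular, the competitive ratio and minmax regret cease to be learnable as soon as states may be confused in pairs.

## 6. Rates of Convergence

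Throughout this section monitoring is imperfect. For a congruent criterion that is not absolute, we have placed $V_T$ between $\sqrt T$ and $T^{2/3}$, up to logarithms. What decides between these rates is the interaction of different levels.

A *conflict* consists of levels $\lambda<\mu$ and outcomes, not necessarily distinct, with

$$x\Rightarrow_\lambda y\to_\mu x\qquad\text{and}\qquad z\to_\lambda w\Rightarrow_\mu v\to_\lambda v.\tag{5}$$

The first chain says that a choice permitted at level $\mu$ is a failure at level $\lambda$. The second says that a failure at level $\mu$ can occur among outcomes that look ordinary at level $\lambda$. Detecting such failures requires many experiments, and the first chain makes these experiments costly.

**Theorem 6.1:** *Fix a criterion, and fix $A$ and $S$ sufficiently large for that criterion. As $T\to\infty$:*

1. *if the criterion is absolute, then $V_T=O(1)$;*
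2. *if it is congruent, is not absolute, and has no conflict, then $V_T=\Omega(\sqrt T)$ and $V_T=O(\sqrt T\ln T)$;*
3. *if it is congruent and regular and has a conflict, then $V_T=\Omega(T^{2/3})$ and $V_T=O(T^{2/3}\ln^{1/3}T)$;*
4. *if it is not congruent, then $V_T=\Theta(T)$.*

*Every regular criterion falls in exactly one of these cases. The upper bounds hold for all $A,S$, with constants polynomial in $n$.*

**Proof:** An absolute criterion has neither a violation nor a conflict, so the cases are disjoint. In view of the earlier results, only the lower bound in 3 and the upper bound in 2 remain.

*The lower bound in 3.* Take a conflict (5), two actions $a,b$, and $\varepsilon=T^{-1/3}/4$. We describe a state by the outcomes of $(a,b)$. Both problems have the states $(x,y)$, $(z,z)$ and $(v,v)$, each with probability $(1-2\varepsilon)/3\ge1/6$. Each has two further states, of probability $\varepsilon$ each:

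$$u_1:\ (z,w),\ (v,v);\qquad\qquad u_2:\ (z,z),\ (v,w).$$

By regularity, $a$ is always acceptable at level $\lambda$ under $u_1$, and $b$ is always acceptable at level $\mu$ under $u_2$. By congruence, $b$ fails in state $(x,y)$ of $u_1$, and $a$ fails in state $(v,w)$ of $u_2$.

Draw the states independently. The outcome law of $a$ is the same in both problems. That of $b$ changes by moving mass $\varepsilon$ from $v$ to $z$. Its Kullback–Leibler divergence is at most the corresponding $\chi^2$ divergence, and hence at most $12\varepsilon^2$.

Let $T_b$ be the number of stages in which $b$ is played. If $\mathbb E_1T_b\ge T^{2/3}/6$, then $\mathbb E_1F_T\ge T^{2/3}/36$. Otherwise, the chain rule and Pinsker's inequality bound the total variation distance between the laws of the agent's history by $\sqrt{6\varepsilon^2\mathbb E_1T_b}\le1/4$. Then $\mathbb E_2T_b\le T/6+T/4<T/2$, and so $\mathbb E_2F_T\ge\varepsilon T/2=T^{2/3}/8$.

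*The upper bound in 2: one utility for several levels.* For a congruent criterion, a link is strict exactly when the reverse link is absent. Indeed, a strict link and its reverse would form a violation, while any witness of a non-strict link also witnesses its reverse.

Let $\Gamma$ be the set of outcomes seen so far, so that $|\Gamma|\le n^2$. With a level $\lambda$ associate the pair

$$\big(\{(x,y)\in\Gamma^2:x\to_\lambda y\},\ \ \{w\in\Gamma:z\to_\lambda w\text{ for some }z\in G\}\big).$$

Both components grow with $\lambda$. List the distinct pairs in increasing order as $(R_i,B_i)$, for $1\le i\le p$, where $p\le n^4+n^2+1$. Let $P_i$ be the asymmetric part of $R_i$, which consists of its strict links. Let $E_i=\{v:(v,v)\in R_i\}$.

Let $U_i(x)$ be the number of elements of $\Gamma$ reachable from $x$ along $R_i$, including $x$ itself. Congruence gives

$$U_i(x)-U_i(y)\ge\mathbf 1\{(x,y)\in P_i\}\qquad\text{for }(x,y)\in R_i.\tag{6}$$

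Say that $j\ge i$ is *hidden from* $i$ if $P_j$ meets $B_i\times E_i$. Let $h(i)$ be the largest such $j$, or $i$ if there is none. We claim that

$$P_j\subseteq P_{h(i)}\qquad\text{for }i\le j\le h(i).\tag{7}$$

Otherwise $j<h(i)$, and some $(x,y)\in P_j$ has $(y,x)\in R_{h(i)}$. Choose levels $\lambda<\mu$ representing $j$ and $h(i)$. The pair $(x,y)$ gives the first chain in (5). A pair in $P_{h(i)}\cap(B_i\times E_i)$ gives the second, because $B_i\subseteq B_j$ and $E_i\subseteq E_j$. This contradicts the absence of conflicts.

*The strategy.* We use the bandit algorithm Exp3.P (Auer, Cesa-Bianchi, Freund, & Schapire, 2002; see Bubeck & Cesa-Bianchi, 2012, Section 3.2). It sees only its own rewards, which lie in $[0,1]$ and may be chosen by an adaptive opponent. Given $T$ and $\eta$, with probability at least $1-\eta$ its total reward in $T$ rounds falls short of that of the best fixed action by at most $6\sqrt{n_AT\ln(n_A/\eta)}$. The guarantee also applies to a run that is stopped early, by setting all later rewards to zero.

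Put

$$\Phi=6n^6,\quad \eta=\frac1{\Phi T},\quad L=\ln\frac n\eta,\quad W=\lceil nL\sqrt T\rceil,\quad Q=6n^2\sqrt{nTL}+(n^2+1)W.$$

The agent plays in phases, starting with $\Gamma=\emptyset$ and $i=1$. At each stage of a phase with index $i$, it explores uniformly with probability $T^{-1/2}$. In the other stages, called *ordinary*, it follows a fresh copy of Exp3.P. The reward of an outcome is $U_{h(i)}/n^2$ on $\Gamma$, and zero outside $\Gamma$.

The phase ends when an outcome outside $B_i$ is observed, or when more than $Q$ of its ordinary stages have produced outcomes in $\Gamma\setminus E_i$. If the last outcome is new, the agent adds it to $\Gamma$ and restarts from $i=1$. Otherwise it moves to $i+1$, and plays arbitrarily if there is no such index. There are at most $(n^2+1)(n^4+n^2+1)\le\Phi$ phases.

*Counting failures.* Call a stage *revealing* if some action would produce an outcome outside $B_i$. Each revealing stage ends the phase with conditional probability at least $1/(n\sqrt T)$. So a phase has more than $W$ of them with probability at most $e^{-L}\le\eta$. Except with probability $2/T$, every phase therefore has at most $W$ revealing stages and satisfies the bandit guarantee. Assume this.

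Let $i^*$ be the index of $\operatorname{val}(u)$ for the current $\Gamma$, and consider a phase with $i\le i^*$.

If $i^*\le h(i)$, apply (1), (6) and (7). In each non-revealing stage, the utility $U_{h(i)}$ of the outcome of $a^*$ exceeds that of the agent's outcome by at least the indicator of failure. In a revealing stage the difference is at least $-n^2$. By the bandit guarantee, at most $Q$ ordinary stages are failures.

If $i^*>h(i)$, then $i^*$ is not hidden from $i$. In a non-revealing failure, the outcomes of $a^*$ and of the agent form a pair in $P_{i^*}$ whose first member is in $B_i$. The agent's outcome is therefore in $\Gamma\setminus E_i$. By the stopping rule, at most $Q+1+W$ ordinary stages are failures.

Finally, the index never passes $i^*$. When $i=i^*$, every observed outcome in $\Gamma$ belongs to $B_i$, by (1). Every stage with an outcome in $\Gamma\setminus E_i$ is a failure, and by the first case at most $Q$ ordinary stages are failures. Only a new outcome can end such a phase.

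Adding the explorations and the exceptional event gives

$$V_T\le\Phi(Q+W+1)+\sqrt T+2=O\big(n^9\sqrt T\ln(2nT)\big).\qquad\square$$

**Example 3:** All four cases occur for monotone regret functions on the positive reals.

| criterion | $r(x,y)$ | order of $V_T$, up to logarithms |
|---|---|---|
| maxmin | $-x$ | $1$ |
| match a dominant action, if one exists | $\mathbf 1\{x<y\}$ | $\sqrt T$ |
| maxmin over the states in which more was available | $\mathbf 1\{x<y\}/x$ | $T^{2/3}$ |
| competitive ratio | $y/x$ | $T$ |

The middle two satisfy (4), and are not absolute because $2\Rightarrow_01\to_01$. The second has no conflict, since no link is strict at level $1$. The third, which resembles the discrimin refinement of Dubois, Fargier and Prade (1996), has the conflict $3\Rightarrow_02\to_{1/2}3$ and $2\to_02\Rightarrow_{1/2}1\to_01$. □

For a single standard of acceptability, the same method removes the factor of two from Corollary 3.5.

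**Corollary 6.2:** *If $H=\{0,1\}$, then $\varphi=\rho$.*

**Proof:** Failures occur only when $\operatorname{val}(u)=0$. Give each level-$0$ link in $\Gamma$ the weight $\mathbf 1\{x\Rightarrow_0y\}-\rho$. No cycle has positive weight. As in Lemma 3.2, longest walks give $U:\Gamma\to[0,n^2]$ with $U(x)-U(y)\ge\mathbf 1\{x\Rightarrow_0y\}-\rho$ on every link.

Run the preceding strategy with reward $U/n^2$, ending a phase only at a new outcome. Call a stage revealing if some action would produce an outcome outside $\Gamma$. The count in the first case above shows that a phase of length $t$ has at most $\rho t+Q$ ordinary failures. There are at most $n^2+1$ phases, so $V_T\le\rho T+o(T)$. Corollary 3.5 gives the reverse inequality. □

## 7. Discussion

The closest earlier work is that of Monderer and Tennenholtz (1997), from which we take the model, the notion of long-run optimality, the safety-level strategy, and the prototypes of the impossibility arguments. Their two negative examples turn out to have different causes. The competitive ratio needs randomization because it is not absolute. It needs observation of the state because it is not congruent. Between these two obstacles lie the criteria of cases 2 and 3 in Theorem 6.1, which need randomization but no observation of the state.

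There is a general theory of what can be guaranteed in a given game with signals (Kohlberg, 1975; Rustichini, 1999; Perchet, 2011), and there are general complexity measures for learning against constrained adversaries (Chen & Rakhlin, 2025). The idea of working with the distribution of observations under each action comes from this literature. Its conditions are stated in terms of mixed strategies or models. Our conditions involve the criterion alone, cover all outcome functions at once, and yield a polynomial bound that does not depend on the criterion.

The growth rates of Theorem 6.1 parallel the classification of external regret in finite partial monitoring (Bartók, Foster, Pál, Rakhlin, & Szepesvári, 2014). Our lower bounds use its standard two-point method (Cesa-Bianchi, Lugosi, & Stoltz, 2006). That classification does not apply here, since failures cannot be offset by gains in other stages and the benchmark depends on the unknown problem. A change of benchmark can produce other exponents (Lattimore, 2022). The use of rare experiments to expose unseen failures also appears in apple tasting (Helmbold, Littlestone, & Long, 2000). Ito, Luo, Maiti, Tsuchiya and Wu (2026) study the cumulative shortfall from the pure maxmin value with noisy rewards.

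In decision theory, regret is known to produce intransitive preferences (Loomes & Sugden, 1982), and cyclic permutations of equally likely states are used in showing when it does not (Bikhchandani & Segal, 2011). Robson (2001) derives utility functions from evolutionary success in bandit problems. Koch and Imai (2025) relate the identification of counterfactual risk to additivity of the loss in the potential outcomes. Our condition is ordinal, because the agent need not estimate its loss and can rely on the existence of an action that never fails. To our knowledge, the equivalence between learnability and Richter's axiom is new.

The results have limits. They concern criteria that take the worst of a state-by-state score, so the Laplace and Hurwicz criteria are outside their scope. Learnability refers to all problem sizes, and a criterion with a violation may still be attainable in small problems. We have not determined the exact rate for irregular criteria with a conflict, the exact cell size at which irregular criteria become unlearnable, or the exact value of $\varphi$ for general criteria with more than two levels.
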